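# A Complex Noise Approach to the Sample Complexity of Analytic Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicovers give a sample complexity of $\tilde O(dR^2)$ for analytic networks of width $d$ within Frobenius distance $R$ of a reference network. They require constant depth and bounded spectral norms. Bounds based on Jacobians at the training points tolerate large depth, but give $d^2R^2$. We prove a bound of $\tilde O(dR^2\alpha^2\kappa^2)$ for feedforward architectures of any depth, where $\alpha$ and $\kappa$ are $\ell^2$ and $\ell^1$ sums of interlayer Jacobian norms. We assume that layers have norm $O(\sqrt d)$, and that the activations are holomorphic, with bounded first and second derivatives, near the pre-activations. These bounds are needed only for the trained network at the training points. Below the parameter count, the result is optimal up to logarithms, as a network with square and identity activations shows. The main tool is a derandomization of PAC-Bayes for classifiers that are holomorphic in their parameters on a domain of holomorphy. The risk of such a classifier is at most three times the probability that it fails somewhere on a random disc of complex parameters.

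## 1 Introduction

A central goal of norm-based generalization theory is to certify a network with fewer examples than it has parameters. Consider networks of width $d$ on inputs in $[-1,1]^d$, whose weights are within Frobenius distance $R$ of their initial values. Daniely & Granot (2019) proved that $\tilde O(dR^2)$ examples suffice for activations such as softplus and sigmoid. The paper *A Multicover Approach to Neural Networks Sample Complexity*, cited below as [MC], derived this bound from a calculus of covers.

Both proofs lose a constant and a logarithm at every layer, so their bounds are exponential in the depth. They also charge for the worst-case gain of each layer. Wei & Ma (2019; 2020) avoid these costs by using the Jacobians of the trained network at the training points. In the setting above, however, their bounds are of order $d^2R^2$, which is no smaller than the size of a weight matrix once $R\ge1$.

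We show that the advantages of the two approaches can be had together.

1. **A bound for any depth (Theorems 3.4 and 3.5).** For each layer, list the spectral norms of its Jacobians with respect to the earlier layers. Suppose that at the training points each list has $\ell^2$ norm at most $\alpha$ and $\ell^1$ norm at most $\kappa$. Suppose also that layers have norm $O(\sqrt d)$ there, and that the activations are locally holomorphic with bounded first and second derivatives. For bounded Lipschitz losses, the generalization gap is then
$$\tilde O\left(\alpha\kappa\sqrt{dR^2/m}\right).$$
Apart from $\alpha$ and $\kappa$, depth enters only through a logarithm. Skip connections are allowed, and so are tied weights if we take $\alpha=\kappa$. For residual networks with $T$ blocks, branch scale $1/T$ and bounded spectral norms, we obtain $\tilde O(dR^2)$.

2. **A matching lower bound (Theorem 3.7).** For a suitable architecture with square and identity activations, every learner needs $\Omega(dR^2\alpha^2\kappa^2)$ examples, as long as this quantity is below $d^2/\log d$.

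3. **A certificate for deterministic networks (Theorem 2.8).** PAC-Bayes bounds concern a network with noisy weights. Passing to the network that was trained usually requires further estimates of its sensitivity. For holomorphic models we show that no such estimates are needed if the noise is complex and is tested along a random disc. The loss is an absolute constant, whatever the depth, width or spectral norms.

The first result is derived from the third. Neither gives a useful bound for ReLU. Two proofs are deferred to the appendix.

### 1.1 Real Noise and Complex Noise

Two examples explain why we leave the real numbers.

The first concerns bias. Let $f_\Theta(\mathbf x)=d^{-1/2}\sum_{j=1}^d(\Theta\mathbf x)_j^2$, with $\|\mathbf x\|^2=d$ and $\Theta=0$. Real Gaussian noise of size $\eta$ per weight shifts the mean of $f$ by $\eta^2d^{3/2}$. Circularly symmetric complex noise leaves the mean unchanged and causes fluctuations of order $\eta^2d$. It therefore permits $\eta\approx d^{-1/2}$, at which the PAC-Bayes cost $R^2/\eta^2$ is $dR^2$.

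The second concerns derandomization. Let $x$ be uniform on $[2m]$, with label $+1$. Choose distinct points $\theta_A$ in the unit ball of $\mathbb R^2$, one for each $A\subset[2m]$, and for large $K$ put
$$f_\theta(x)=1-2\sum_{A\not\ni x}e^{-K\|\theta-\theta_A\|^2}.$$
If $A$ is the set of sampled points, then $\theta_A$ fits the sample and has risk at least $1/2$. Yet with high probability a real Gaussian perturbation of $\theta_A$ makes no error at all, and the same is true along a whole random segment. The errors are hidden in small isolated regions. The level sets of a holomorphic function of several variables cannot be hidden in this way, and Lemma 2.7 makes this quantitative.

## 2 Random Discs

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The area of $A\subset\mathbb C$ is $|A|$. A standard complex Gaussian vector has independent real and imaginary coordinates of variance $1/2$. The symbol $\lesssim$ hides constants, and $\tilde O$ also hides logarithms. A sample $S$ consists of $m\ge2$ independent examples from a distribution $\mathcal D$. Subscripts $S$ and $\mathcal D$ denote empirical and population averages. We make the usual measurability assumptions.

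### 2.2 Basic Definitions

We use only the following properties of *domains of holomorphy*. These are open sets, which may be disconnected or empty.

**Fact 2.1** (Hörmander, 1990, Sections 2.5–2.6).

1. *$\mathbb C^p$ and all open subsets of $\mathbb C$ are domains of holomorphy.*
2. *If $\Omega\subset\mathbb C^p$ and $\Omega'\subset\mathbb C^q$ are domains of holomorphy and $F:\Omega\to\mathbb C^q$ is holomorphic, then $F^{-1}(\Omega')$ is a domain of holomorphy.*
3. *If $\Omega\ne\mathbb C^p$ is a domain of holomorphy, then $-\log\operatorname{dist}(\cdot,\mathbb C^p\setminus\Omega)$ is plurisubharmonic on $\Omega$. In particular, it is subharmonic on smooth complex curves in $\Omega$.*

A *holomorphic model* assigns to each input $x$ a domain of holomorphy $\Omega_x\subset\mathbb C^p$ and a holomorphic map $\mathbf w\mapsto f_{\mathbf w}(x)$ on $\Omega_x$ that is real at real parameters. We reserve $\theta$ for real parameters. For scalar outputs and $y\in\{\pm1\}$, let
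$$\Omega_{x,y}=\{\mathbf w\in\Omega_x:\ y\operatorname{Re}f_{\mathbf w}(x)>0\},\qquad \operatorname{err}_{\mathcal D}(\theta)=\Pr_{(x,y)\sim\mathcal D}(\theta\notin\Omega_{x,y}).$$
By Fact 2.1, $\Omega_{x,y}$ is a domain of holomorphy.

**Definition 2.2.** A *network* of depth $t$ and width $d$ computes vectors of dimension at most $d$ by
$$\mathbf z_l=\mathbf b_l(x)+\sum_{k<l}W_{lk}\mathbf h_k,\qquad \mathbf h_l=\rho_l(\mathbf z_l),\qquad l=1,\dots,t,$$
and outputs $\mathbf z_t$.

- The fixed real maps $\mathbf b_l$ supply inputs and biases.
- The activation $\rho_l$ acts coordinatewise. It is holomorphic on an open set $O_l\subset\mathbb C$ and real on the real points of $O_l$. The last activation is the identity.
- The parameter is a list of matrices $\Theta_1,\dots,\Theta_q$, viewed as one vector. Each layer has at most one trainable incoming matrix, of the form $W^0_{lk}+\Theta_i$, and each $\Theta_i$ is used at least once. The references $W^0_{lk}$ and all other matrices are fixed and real.

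The network is *tied* if some $\Theta_i$ is used more than once.

Thus $q\le t$, the number of parameters is $p\le td^2$, and $\|\theta\|$ is the total Frobenius distance from the reference. Products can be formed from squares. Attention and normalization can therefore be expressed too, using $e^z$ and, on the right half-plane, $1/z$ and $z^{-1/2}$.

Let $\Omega_x$ be the set of complex parameters for which every pre-activation lies in the domain of its activation. Applying Fact 2.1 to one neuron at a time shows that every network is a holomorphic model.

**Definition 2.3.** Let $\zeta,\zeta'$ be standard complex Gaussians in $\mathbb C^p$, and let $\mu$ be uniform on the annulus $\{1/2\le|\mu|\le1\}$, all independent. The *$\eta$-random disc at $\theta$* is
$$\Delta=\{\theta+\eta\mu\zeta+\eta\lambda\zeta':\ \lambda\in\mathbb C,\ |\lambda|\le1\}.$$
We denote by $Q^\eta_\theta$ the law of the triple $(\mu,\ \theta+\eta\mu\zeta,\ \eta\zeta')$, which determines $\Delta$.

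The center of the disc is a noisy copy of $\theta$, so the disc reveals little about $\theta$. Conditioning on $\mu$ gives
$$\mathrm{KL}(Q_\theta^\eta\|Q_0^\eta)=\mathbb E\frac{\|\theta\|^2}{\eta^2|\mu|^2}\le\frac{4\|\theta\|^2}{\eta^2}.\tag{1}$$

### 2.3 Some Preliminary Lemmas

**Lemma 2.4** (PAC-Bayes; Seeger, 2002; Maurer, 2004). *Fix a distribution $P$ over objects $\omega$ and a function $g(\omega;x,y)\in[0,1]$. With probability at least $1-\delta$, every distribution $Q$ satisfies*
$$\mathrm{kl}\big(\mathbb E_Qg_S\,\|\,\mathbb E_Qg_{\mathcal D}\big)\le c:=\frac{\mathrm{KL}(Q\|P)+\ln((m+1)/\delta)}m,$$
*where $\mathrm{kl}$ is the binary relative entropy. In particular,*
$$|\mathbb E_Qg_{\mathcal D}-\mathbb E_Qg_S|\le\sqrt{c/2}\qquad\text{and}\qquad\mathbb E_Qg_{\mathcal D}\le2\mathbb E_Qg_S+2c.$$

In the next two lemmas, $X\subset\mathbb C^2$ is the complement of a domain of holomorphy, $0\in X$, and $K=\{\mathbf z\in X:\|\mathbf z\|\le1\}$. The first is a known local maximum principle (see Słodkowski, 1981). We include a proof in the appendix.

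**Lemma 2.5.** *If $g$ is holomorphic in a neighborhood of $K$, then some $\mathbf z\in K$ with $\|\mathbf z\|=1$ satisfies $|g(\mathbf z)|\ge|g(0)|$.*

The second is the projection inequality of Alexander, Taylor & Ullman (1972), who proved it for analytic sets. The argument below follows Alexander (1973).

**Lemma 2.6.** *The two coordinate projections $K_1,K_2$ of $K$ satisfy $|K_1|+|K_2|\ge\pi$.*

*Proof.* Let $A_i\supset K_i$ be bounded and open, and put
$$C_i(z)=\frac1\pi\int_{A_i}\frac{du}{z-u},$$
where the integral is with respect to area. In the sense of distributions $\partial C_i/\partial\bar z=1$ on $A_i$, so $\bar z-C_i(z)$ is holomorphic there. The inequality of Ahlfors & Beurling (1950) states that $|C_i|\le\sqrt{|A_i|/\pi}$ everywhere.

The function
$$g(\mathbf z)=1-\sum_{i=1}^2z_i\big(\bar z_i-C_i(z_i)\big)$$
is holomorphic on $A_1\times A_2\supset K$, and $g(0)=1$. On the unit sphere it equals $\sum_iz_iC_i(z_i)$, whose modulus is at most $\sqrt{(|A_1|+|A_2|)/\pi}$. Lemma 2.5 gives $|A_1|+|A_2|\ge\pi$. Now shrink $A_i$ to $K_i$. $\square$

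### 2.4 Random Discs and Deterministic Classifiers

**Lemma 2.7.** *Let $\Omega\subset\mathbb C^p$ be a domain of holomorphy and let $\theta\notin\Omega$. For every $\eta>0$, the $\eta$-random disc at $\theta$ satisfies $\Pr(\Delta\not\subset\Omega)\ge1/3$.*

*Proof.* Given $\zeta$ and $\zeta'$, define
$$X=\{(z_1,z_2)\in\mathbb C^2:\ \theta+\eta z_1\zeta+\eta z_2\zeta'\notin\Omega\}.$$
This set contains $0$, and its complement is a domain of holomorphy by Fact 2.1. Hence $|K_1|+|K_2|\ge\pi$. Exchanging $\zeta$ and $\zeta'$ exchanges $K_1$ and $K_2$, so $\mathbb E|K_1|\ge\pi/2$.

If $\mu\in K_1$, then $(\mu,\lambda)\in X$ for some $|\lambda|\le1$, and thus $\Delta\not\subset\Omega$. Since $K_1$ lies in the unit disc,
$$\Pr(\mu\in K_1)\ge\frac{\mathbb E|K_1|-\pi/4}{3\pi/4}\ge\frac13.\qquad\square$$

**Theorem 2.8.** *Fix a holomorphic model with scalar output, and fix $\eta>0$. With probability at least $1-\delta$, every $\theta\in\mathbb R^p$ satisfies*
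$$\operatorname{err}_{\mathcal D}(\theta)\le\frac6m\left(\sum_{i=1}^m\Pr_{\Delta\sim Q_\theta^\eta}\big(\Delta\not\subset\Omega_{x_i,y_i}\big)+\frac{4\|\theta\|^2}{\eta^2}+\ln\frac{m+1}\delta\right).$$

*Proof.* Let $g(\Delta;x,y)$ be the indicator of $\Delta\not\subset\Omega_{x,y}$. Applying Lemma 2.7 to each $(x,y)$ gives $\operatorname{err}_{\mathcal D}(\theta)\le3\,\mathbb E_{Q_\theta^\eta}g_{\mathcal D}$. Now use Lemma 2.4 with $P=Q_0^\eta$, together with (1). $\square$

For networks with convex activation domains, such as strips and half-planes, it suffices to test the boundary circle of $\Delta$. Indeed, a holomorphic function maps a closed disc into the convex hull of its boundary values, and this can be applied layer by layer. The empirical term then involves only forward passes along a circle of complex weights.

## 3 Random Discs for Neural Networks Sample Complexity

### 3.1 Stable Inputs

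Fix a network, an input $x$ and a real parameter $\theta\in\Omega_x$. Stack the layers into vectors $\mathbf z$ and $\mathbf h$. Let $W=(W_{lk})$, and let $D$ be the diagonal matrix of activation derivatives at $\mathbf z$. Since $W$ is strictly lower triangular, $G=(I-WD)^{-1}$ exists.

The block $G_{lk}$ is the Jacobian of $\mathbf z_l$ with respect to an additive perturbation of $\mathbf z_k$. Likewise, $(GW)_{lk}$ is its Jacobian with respect to a perturbation of $\mathbf h_k$. Put
$$J_{lk}=\max\big(\|G_{lk}\|,\ \|(GW)_{lk}\|\big).$$

**Definition 3.1.** Fix $B\ge1$ and $1\le\alpha\le\kappa$, with $\alpha=\kappa$ if the network is tied. We call $\theta$ *stable at $x$* if $\theta\in\Omega_x$ and the following hold.

1. For every $l$, the closed disc of radius $1/B$ around each coordinate of $\mathbf z_l$ lies in $O_l$, and $|\rho_l'|,|\rho_l''|\le B$ on it.
2. Every layer that feeds a trainable matrix has $\|\mathbf h_k\|\le B\sqrt d$.
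3. For every $l$, $\sum_kJ_{lk}^2\le\alpha^2$ and $\sum_kJ_{lk}\le\kappa$.

In the rest of this subsection and in the next, $\theta$ is stable at $x$, and
$$0<\varepsilon\le\frac1{4B\kappa},\qquad \Gamma=4B\alpha\sqrt d.$$
Let $V_\varepsilon$ be the open set of $\mathbf w\in\Omega_x$ such that $\|\mathbf z(\mathbf w)-\mathbf z(\theta)\|_\infty<\varepsilon$ and each matrix of $\mathbf w-\theta$ has spectral norm less than $\varepsilon$.

The closure of $V_\varepsilon$ is compact and lies in $\Omega_x$. To see the latter, take a limit point and proceed through the layers in order. By continuity, each pre-activation lies in the corresponding closed disc of condition 1, so the next layer is defined and continuous there. Consequently, a path can leave $V_\varepsilon$ only by reaching equality in one of the defining inequalities.

**Lemma 3.2.** *At every $\mathbf w\in V_\varepsilon$, the derivative $\dot{\mathbf z}$ of $\mathbf z$ in a direction $\mathbf v\in\mathbb C^p$ satisfies $\max_l\|\dot{\mathbf z}_l\|\le\Gamma\|\mathbf v\|$.*

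*Proof.* Write $\|\mathbf u\|_*=\max_l\|\mathbf u_l\|$. By condition 3,
$$\|G\mathbf u\|_*\le\kappa\|\mathbf u\|_*,\qquad\|GW\mathbf u\|_*\le\kappa\|\mathbf u\|_*,\qquad\|G\mathbf u\|_*\le\alpha\|\mathbf u\|.$$
Let $E(\mathbf v)$ be the change in $W$ caused by adding $\mathbf v$ to the parameter. Let primes denote values at $\mathbf w$. Differentiating the network gives $\dot{\mathbf z}=W'D'\dot{\mathbf z}+E(\mathbf v)\mathbf h'$, which we rearrange as
$$\dot{\mathbf z}=GW(D'-D)\dot{\mathbf z}+GE(\mathbf w-\theta)D'\dot{\mathbf z}+GE(\mathbf v)\mathbf h'.$$

Condition 1 gives $\|D'-D\|\le B\varepsilon$ and $\|D'\|\le B$. Each block row of $E(\mathbf w-\theta)$ has at most one nonzero block, of norm less than $\varepsilon$. So each of the first two terms has $*$-norm at most $\kappa B\varepsilon\|\dot{\mathbf z}\|_*\le\|\dot{\mathbf z}\|_*/4$.

For the third term, a layer that feeds a trainable matrix has $\|\mathbf h'_k\|\le B\sqrt d+B\varepsilon\sqrt d\le2B\sqrt d$. If the network is untied, this gives $\|E(\mathbf v)\mathbf h'\|\le2B\sqrt d\|\mathbf v\|$. If it is tied, the same bound holds in the $*$-norm, and $\alpha=\kappa$. In both cases the third term has $*$-norm at most $2B\alpha\sqrt d\|\mathbf v\|$. The lemma follows. $\square$

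### 3.2 Propagation of Complex Noise

A random disc may be far from $\theta$ in Euclidean distance, so integrating Lemma 3.2 along a segment is not enough. We reach the disc by Brownian motion instead. Holomorphic functions have no drift under this motion. The stopped network thus supplies an unbiased estimator, in the sense of [MC], of every layer at once.

**Lemma 3.3.** *Let $0<\beta\le1$, $r=\sqrt{\ln(3td/\beta)}$ and $0<\eta\le\varepsilon/(8\Gamma r)$. With probability at least $1-2\beta$, the $\eta$-random disc at $\theta$ is contained in $V_\varepsilon$.*

*Proof.* Let $\xi_\tau$ be a Brownian motion in $\mathbb C^p$ with $\xi_1$ a standard complex Gaussian. Put $\mathbf w_\tau=\theta+\eta\xi_\tau$, and let $T$ be its exit time from $V_{\varepsilon/2}$. We first show that
$$\Pr(T\le2)\le8td\,e^{-4r^2}.\tag{2}$$

*Pre-activations.* Let $u$ be the real or imaginary part of a pre-activation. It is harmonic on $\Omega_x$. By Itô's formula, $u(\mathbf w_{\tau\wedge T})-u(\theta)$ is a continuous martingale. By Lemma 3.2, its quadratic variation up to time $2$ is at most $\eta^2\Gamma^2$. The exponential martingale inequality shows that it reaches absolute value $\varepsilon/\sqrt8$ by then with probability at most
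$$2\exp\left(-\frac{\varepsilon^2}{16\eta^2\Gamma^2}\right)\le2e^{-4r^2}.$$
So an exit caused by a pre-activation has probability at most $4td\,e^{-4r^2}$.

*Matrices.* Each matrix of $\xi_2$ has the form $A+iA'$, where $A$ and $A'$ have independent standard real Gaussian entries. Recall that $\Pr(\|A\|\ge2\sqrt d+s)\le e^{-s^2/2}$. An exit caused by this matrix requires its norm to reach
$$\frac{\varepsilon}{2\eta}\ge16r\sqrt d\ge2\big(2\sqrt d+6r\big).$$
By Lévy's maximal inequality, this happens by time $2$ with probability at most $4e^{-18r^2}$. There are at most $t$ matrices, and (2) follows.

*The whole disc.* Condition on $\mu$. For fixed $\lambda$, the corresponding point of $\Delta$ has the law of $\mathbf w_\tau$ with $\tau=|\mu|^2+|\lambda|^2\le2$. Take a $\sqrt{\beta/p}$-net of the unit disc with at most $9p/\beta$ points. By (2), all the corresponding points of $\Delta$ lie in $V_{\varepsilon/2}$, except with probability
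$$\frac{9td^2}\beta\cdot8td\cdot\Big(\frac\beta{3td}\Big)^4\le\beta.$$
By Markov's inequality, $\|\zeta'\|^2\le p/\beta$ except with probability $\beta$.

On both events, every point of $\Delta$ is joined to a point of $V_{\varepsilon/2}$ by a segment of length at most $\eta$. While this segment is in $V_\varepsilon$, the matrices move by at most $\eta\le\varepsilon/8$ and the pre-activations by at most $\Gamma\eta\le\varepsilon/8$. Hence the segment never leaves $V_\varepsilon$. $\square$

### 3.3 Sample Complexity of Neural Networks

Let $\ell(\cdot,y)$ take values in $[0,1]$ and be $L$-Lipschitz with respect to $\|\cdot\|_\infty$. If $\theta\notin\Omega_x$, we define the loss at $x$ to be $1$. In this subsection hidden constants depend only on $B$.

**Theorem 3.4.** *Fix a network, $R>0$, and $B,\alpha,\kappa$ as in Definition 3.1. Let $u_S(\theta)$ be the fraction of training inputs at which $\theta$ is not stable. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le R$ satisfies*
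$$\ell_{\mathcal D}(f_\theta)-\ell_S(f_\theta)-u_S(\theta)\ \lesssim\ \alpha(\kappa+L)\sqrt{\frac{dR^2}m}\,\log^2(tdm)+\sqrt{\frac{\log(m/\delta)}m}.$$

*Proof.* Let $I=\lceil\log_2m\rceil$. Choose an integer $k\lesssim\log(dm)$ with $Id(2/3)^k\le1/m$. Put $\beta=1/(2kIm)$, take $r$ as in Lemma 3.3, and for $i\in[I]$ set
$$\varepsilon_i=\frac{2^{-i}}{L+4B\kappa},\qquad\eta_i=\frac{\varepsilon_i}{8\Gamma r}.$$
At level $i$, draw $k$ discs from $Q_\theta^{\eta_i}$. All draws are independent.

*Upper estimates of the loss.* Set $g_i(x,y)=1$ if some disc of level $i$ is not contained in $\Omega_x$. Otherwise, take the smallest axis-parallel box containing $\operatorname{Re}f_{\mathbf w}(x)$ for all $\mathbf w$ in these discs, and let $g_i(x,y)$ be the maximum of $\ell(\cdot,y)$ on that box. This definition depends on $\theta$ only through the discs. Fix $(x,y)$, and write $\ell_*$ for the loss of $\theta$ there. We make two claims.

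(a) With probability at least $1-1/m$, $g_i\ge\ell_*$ for all $i$.

(b) If $\theta$ is stable at $x$, then with probability at least $1-1/m$, $g_i\le\ell_*+2^{-i}$ for all $i$.

For (a), if $\theta\notin\Omega_x$, apply Lemma 2.7 to $\Omega_x$. Otherwise apply it, for each output coordinate $j$, to the domain of holomorphy
$$\{\mathbf w\in\Omega_x:\ f_{\mathbf w}(x)_j\ne f_\theta(x)_j\}.$$
Except with probability $Id(2/3)^k$, for every $i$ and $j$ some disc of level $i$ leaves this set. Then, at each level, either $g_i=1$ or the box contains $f_\theta(x)$. Claim (b) follows from Lemma 3.3 and $L\varepsilon_i\le2^{-i}$.

*Chaining.* Define $F_0=1$ and
$$F_i=\max\big(F_{i-1}-2^{-i},\ \min(F_{i-1},g_i)\big).$$
We always have $F_i\in[0,1]$. By induction, $F_i\ge\ell_*$ on the event in (a), and $F_i\le\ell_*+2^{-i}$ on the event in (b). Averaging over the discs gives
$$\ell_{\mathcal D}(f_\theta)\le\mathbb E(F_I)_{\mathcal D}+\frac1m,\qquad\mathbb E(F_I)_S\le\ell_S(f_\theta)+u_S(\theta)+\frac2m.\tag{3}$$

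The function $2^i(F_{i-1}-F_i)$ takes values in $[0,1]$ and depends only on the first $i$ levels. By (1), the divergence of their joint law from the corresponding law at $\theta=0$ is at most
$$\sum_{i'\le i}\frac{4kR^2}{\eta_{i'}^2}\ \lesssim\ 4^iN,\qquad\text{where } N=kr^2dR^2\alpha^2(\kappa+L)^2.$$
Apply Lemma 2.4 to each of these $I$ functions, with failure probability $\delta/I$. Summing gives
$$\mathbb E(F_I)_{\mathcal D}-\mathbb E(F_I)_S\ \lesssim\ \sum_{i=1}^I2^{-i}\sqrt{\frac{4^iN+\log(m/\delta)}m}\ \le\ I\sqrt{\frac Nm}+\sqrt{\frac{\log(m/\delta)}m}.$$
Since $I\sqrt k\,r\lesssim\log^2(tdm)$, the theorem follows from (3). $\square$

For classification we obtain a fast rate.

**Theorem 3.5.** *In the setting of Theorem 3.4, assume scalar outputs and fix $\gamma>0$. Let $u_{S,\gamma}(\theta)$ be the fraction of training examples at which $\theta$ is not stable or $yf_\theta(x)<\gamma$. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le R$ satisfies*
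$$\operatorname{err}_{\mathcal D}(\theta)\le6u_{S,\gamma}(\theta)+O\left(\frac{dR^2\alpha^2(\kappa+1/\gamma)^2\log(tdm)+\log(m/\delta)}m\right).$$

*Proof.* Take $\varepsilon=\min(\gamma/2,1/(4B\kappa))$, $\beta=1/m$ and $\eta=\varepsilon/(8\Gamma r)$. At an example not counted by $u_{S,\gamma}$ we have $V_\varepsilon\subset\Omega_{x,y}$. So Lemma 3.3 gives $\Pr(\Delta\not\subset\Omega_{x,y})\le2/m$ there. Now apply Theorem 2.8. $\square$

A union bound over powers of two allows the constants in both theorems to be chosen after training.

We next give three families that are stable at every input. Following Daniely & Granot (2019), call $\rho$ *strongly bounded* if, for some $B_0$, $\sup_{\mathbb R}|\rho^{(n)}|\le n!B_0^n$ for all $n\ge1$. Softplus, sigmoid and tanh are examples.

**Corollary 3.6.** *Let $\rho$ be strongly bounded, let inputs in $\mathbb R^d$ have norm at most $\sqrt d$, and let $C$ be a constant. Consider networks of width $d$ within total Frobenius distance $R$ of a reference. For $O(1)$-Lipschitz losses in $[0,1]$, the following sample sizes suffice for a generalization gap of $\epsilon$, where $dR^2\ge1$ and constants depend on $\rho$ and $C$.*

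1. *Fully connected networks whose depth and spectral norms are at most $C$ need $\tilde O(dR^2/\epsilon^2)$ examples.*
2. *Untied fully connected networks of depth $t$ with spectral norms at most $1+C/t$ need $\tilde O(t^3dR^2/\epsilon^2)$ examples, if $\rho$ is $1$-Lipschitz and $\rho(0)=0$.*
3. *Residual networks*
$$\mathbf s_0=U_0x,\qquad\mathbf s_l=\mathbf s_{l-1}+\tfrac1TV_l\,\rho(U_l\mathbf s_{l-1}),\qquad f(x)=V_0\mathbf s_T,$$
*tied or untied, with spectral norms at most $C$, need $\tilde O(dR^2/\epsilon^2)$ examples. The dependence on $T$ is polylogarithmic.*

Item 1 recovers the bound of Daniely & Granot (2019) and [MC].

### 3.4 A Matching Lower Bound

If $\alpha=\kappa$, our sample complexity is quartic in the Jacobian bound, whereas linear models suggest a quadratic dependence. The larger exponent is necessary. A network can amplify a small signal through maps whose derivatives vanish at the data.

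**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ be a power of two, $R>0$, $0<\gamma\le1$, $C\le\alpha\le\kappa$ and $B=8$. There is a network of width $d$ and depth $O(\kappa^2/\alpha^2+\log\kappa)$, with identity and square activations and one trainable $d\times d$ matrix, and there are*
$$n\ge c\min\left\{\frac{d^2}{\log d},\ dR^2\alpha^2(\kappa+1/\gamma)^2\right\}-1$$
*inputs in $\{\pm1\}^{2d}$, such that every labeling of these inputs is realized with margin $\gamma$ by a parameter of norm at most $R$ that is stable at all of them.*

Suppose $n\ge2$. By the standard VC lower bound (Haussler et al., 1994), every learner has expected error $\Omega(\min(1,n/m))$ on some distribution that is realizable in this way. This matches Theorem 3.5. Taking the ramp loss with $L=1/\gamma$ and the uniform distribution on these inputs gives an expected worst-case gap of $\Omega(\min(1,\sqrt{n/m}))$, which matches Theorem 3.4.

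*Proof.* Put $a=\alpha/C\ge1$. We distinguish two cases.

- If $\kappa\ge1/\gamma$, let $k=\lfloor\log_2(\kappa/C)\rfloor$ and $\epsilon=2^{-k}/a$.
- Otherwise let $k=0$ and $\epsilon=\gamma/a$.

In both cases $\epsilon\le1$ and $1/\epsilon\gtrsim\alpha(\kappa+1/\gamma)$.

*Storing the labels.* Let $H$ be a $d\times d$ Hadamard matrix and let $d'=\lceil d/\ln(8d^2)\rceil$. Choose $A\subset[d']\times[d]$ of size $n_0=\lfloor\min(dd',dR^2/\epsilon^2)\rfloor$. The input associated with $(i,j)\in A$ is the pair $(\mathbf u,\mathbf v)$ formed by rows $i$ and $j$ of $H$.

Write a labeling as a matrix $Y$ with signs on $A$ and zeros elsewhere, and put $\Theta=\epsilon d^{-3/2}H^\top YH$. Then
$$\frac{\mathbf u^\top\Theta\mathbf v}{\sqrt d}=\epsilon Y_{ij},\qquad\|\Theta\|_F=\epsilon\sqrt{n_0/d}\le R.$$
Call $Y$ *flat* if all entries of $H^\top Y$ are at most $2\sqrt d$ in absolute value and $\|Y\|\le C_1\sqrt d$.

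For a uniformly random labeling, Hoeffding's inequality shows that the first condition holds with probability at least $3/4$. So does the second, for a suitable absolute constant $C_1$ (Vershynin, 2018, Theorem 4.4.5). Thus at least half of the labelings are flat. By the Sauer–Shelah lemma, they shatter at least $(n_0-1)/2$ of the inputs. For a flat labeling, $\|\Theta\|\le C_1$ and $\|\Theta\mathbf v\|_\infty\le2$.

*Reading a label.* The reference for the trainable matrix is zero. The first five layers compute $\mathbf v$, then $\mathbf q=\Theta\mathbf v$, then $(\mathbf q+\mathbf u)^2$ and $(\mathbf q-\mathbf u)^2$, and finally the scalar
$$s_k=\frac a{4\sqrt d}\big\langle\mathbf 1,(\mathbf q+\mathbf u)^2-(\mathbf q-\mathbf u)^2\big\rangle=a\epsilon Y_{ij}.$$
Call these layers stage $k+1$. All Jacobians among them have norm $O(a)$. If $k=0$ we output $s_0$, which has the correct sign and absolute value at least $\gamma$.

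*Amplifying.* If $k\ge1$, then $s_k=\pm2^{-k}$. For $e=k,\dots,1$, stage $e$ computes the scalars
$$p_e=2^es_e^2,\qquad s_{e-1}=3s_e-2^es_ep_e=3s_e-4^es_e^3.$$
At $s_e=\pm2^{-e}$ we have $s_{e-1}=2s_e$, and the total derivative of $s_{e-1}$ with respect to $s_e$ is zero. Hence the output $s_0$ equals the label.

We implement each product $2^ezz'$ with $n_e=\lceil4^e/a^2\rceil$ parallel copies of each of $(z+z')^2$ and $(z-z')^2$. Each copy is a separate layer with one neuron, and has outgoing weight $\pm2^e/(4n_e)$. The total depth is $O(4^k/a^2+k+1)$, as required.

*Stability.* Every square neuron has pre-activation at most $3$ in absolute value, and $\|\mathbf v\|=\sqrt d$. This gives conditions 1 and 2.

For condition 3, consider a layer of stage $e\le k$. Its derivatives with respect to itself, to $s_e$ and to $p_e$ are $O(1)$. Its derivatives with respect to the other square neurons of the stage are $O(2^e/n_e)$ each. These last entries have $\ell^1$ norm $O(2^e)$ and $\ell^2$ norm $O(2^e/\sqrt{n_e})=O(a)$.

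Earlier stages affect the layer only through $s_e$. So stage $e+1$ contributes, up to a constant factor, the entries just described for that stage, or $O(1)$ entries of size $O(a)$ if $e=k$. Still earlier stages contribute nothing, because the derivative across stage $e+1$ vanishes.

Every row of $(J_{lk})$ therefore has $\ell^2$ norm $O(a)$ and $\ell^1$ norm $O(\max(a,2^k))$, with constants independent of $C$. For $C$ large enough, these are at most $\alpha$ and $\kappa$. $\square$

## 4 Related Work

Table 1 compares bounds in terms of the Frobenius distance from a reference.

**Table 1.** Sample complexity at constant accuracy, for width $d$ and layers of norm $O(\sqrt d)$, up to logarithms.

| Work | Dependence on $d,R$ | Other factors | Activations |
|---|---|---|---|
| Bartlett et al. (2017) | $d^2R^2$ | $\mathrm{poly}(t)$ and a product of spectral norms | Lipschitz |
| Wei & Ma (2019; 2020) | $d^2R^2$ | polynomial in $t$ and the Jacobians on the sample | Lipschitz derivative |
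| Daniely & Granot (2019); [MC] | $dR^2$ | exponential in $t$, for bounded spectral norms | strongly bounded |
| Theorem 3.4 | $dR^2$ | $\alpha^2\kappa^2$, measured on the sample | locally holomorphic |

Several other results are incomparable to ours. Daniely & Granot (2024) treat all Lipschitz activations, for one hidden layer. Shamir (2026) proves a width-free bound for Lipschitz activations, of order $tR^4/\epsilon^4$ for unit inputs and unit spectral norms. There $R$ bounds the Frobenius norms of the weights themselves, with no reference network. Marion (2023) gives depth-independent bounds for residual networks whose weights vary regularly with the layer, by covering the parameters.

Noise stability was used by Dziugaite & Roy (2017) to certify stochastic networks, and by Arora et al. (2018) to certify compressed networks. For linear classifiers, Langford & Shawe-Taylor (2002) pass to the deterministic classifier at the cost of a factor of two. Theorem 2.8 is a nonlinear counterpart of their argument. For deep networks, Neyshabur et al. (2018) derandomize using products of spectral norms. Nagarajan & Kolter (2019) use Jacobians and pre-activations on the sample, for ReLU networks, with a polynomial dependence on the width.

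Some ingredients of our proofs come from elsewhere. Stefanski (1989) used imaginary Gaussian noise to remove the bias of an analytic function of a noisy observation. Audibert & Bousquet (2007) combined PAC-Bayes bounds with chaining. Lemmas 2.5 and 2.6 are classical in substance, as indicated there. Lemma 2.7 is close in spirit to a theorem of Klartag (2018), by which Euclidean neighborhoods of complex zero sets through the origin have large Gaussian measure.

## 5 Future Directions

We have not evaluated Theorem 2.8 numerically, and it would be useful to know how much complex noise trained networks tolerate. Theorem 3.7 uses a specially wired network, so it does not determine the best bound for each particular architecture. Finally, our argument pays a factor of $d$ even when all layers have norm much smaller than $\sqrt d$. We do not know whether a bound that uses only the Jacobians on the sample can avoid this.

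## A Omitted Proofs

### A.1 The Local Maximum Principle

*Proof of Lemma 2.5.* Suppose the lemma fails. By compactness, for small $c>0$ the function $u=|g|^2+c\|\cdot\|^2$ is smaller than $u(0)$ at all points of $K$ on the unit sphere. Its maximum over $K$ is therefore attained at some $\mathbf a$ with $\|\mathbf a\|<1$.

The Hermitian part of the second-order Taylor expansion of $u$ is at least $c\|\mathbf z\|^2$. So there is a holomorphic polynomial $P$ of degree at most two, with $P(0)=0$, such that
$$u(\mathbf a+\mathbf z)\ge u(\mathbf a)+\operatorname{Re}P(\mathbf z)+c\|\mathbf z\|^2-o(\|\mathbf z\|^2).$$
Hence, for some $s>0$,
$$\|\mathbf z\|\le s\ \text{ and }\ \mathbf a+\mathbf z\in X\quad\Longrightarrow\quad\operatorname{Re}P(\mathbf z)\le-\tfrac c2\|\mathbf z\|^2.\tag{4}$$
If $P\equiv0$, only $\mathbf z=0$ satisfies the premise, and (4) remains true with $P(\mathbf z)=z_1$. So we may assume that $P$ is nonconstant.

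By (4), the compact set $\{\mathbf a+\mathbf z:\|\mathbf z\|=s,\ \operatorname{Re}P(\mathbf z)\ge0\}$ is at some distance $c'>0$ from $X$. A nonconstant polynomial is an open map and has finitely many critical values. We can therefore choose $\mathbf z_0$ with $\|\mathbf z_0\|<\min(s,c')$ such that $P(\mathbf z_0)$ is real, positive and not a critical value.

Consider the curve
$$\{\mathbf a+\mathbf z:\ \|\mathbf z\|\le s,\ P(\mathbf z)=P(\mathbf z_0)\}.$$
It is a compact piece of a smooth complex curve, and it avoids $X$ by (4). Its points with $\|\mathbf z\|=s$ are at distance at least $c'$ from $X$. By Fact 2.1, $-\log\operatorname{dist}(\cdot,X)$ is subharmonic on it. Since $\mathbb C^2$ contains no compact complex curve without boundary, the maximum principle gives $\operatorname{dist}(\mathbf a+\mathbf z_0,X)\ge c'$. This contradicts $\mathbf a\in X$ and $\|\mathbf z_0\|<c'$. $\square$

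### A.2 Stability of the Standard Architectures

*Proof of Corollary 3.6.* By Theorem 3.4, it suffices to verify stability at every input.

The Taylor series of $\rho$ extend it to the strip $|\operatorname{Im}z|<1/B_0$. On $|\operatorname{Im}z|\le1/(2B_0)$ they give $|\rho'|\le4B_0$ and $|\rho''|\le16B_0^2$. So condition 1 holds for a constant $B$. We treat the input as a first layer with the identity activation. For real $\mathbf z$ we will use
$$\|\rho(\mathbf z)\|\le|\rho(0)|\sqrt d+\|\rho'\|_\infty\|\mathbf z\|.$$

*Item 1.* All layers have norm $O(\sqrt d)$, and there are constantly many $J_{lk}$, each $O(1)$. Thus we can take $\alpha=\kappa=O(1)$.

*Item 2.* All layers have norm at most $e^C\sqrt d$, and $J_{lk}\le e^C$. Thus we can take $\alpha=O(\sqrt t)$ and $\kappa=O(t)$.

*Item 3.* Represent block $l$ by the three layers
$$\mathbf a_l=U_l\mathbf s_{l-1},\qquad\mathbf o_l=V_l\,\rho(\mathbf a_l),\qquad\mathbf s_l=\mathbf s_0+\frac1T\sum_{k\le l}\mathbf o_k.$$
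In this wiring, $\mathbf s_l$ for $l\ge1$ feeds only $\mathbf a_{l+1}$, or only the output if $l=T$. The discrete Grönwall inequality shows that all layers have norm $O(\sqrt d)$. It also shows that a unit perturbation of the input or of $\mathbf s_0$ has first-order effect $O(1)$ on each layer.

A unit perturbation of any other layer has effect $O(1)$ on at most three consecutive layers. It reaches the remaining layers only through a single term $\mathbf o_k/T$. By Grönwall's inequality, its effect on each of them is $O(1/T)$.

Each row of $(J_{lk})$ therefore has $O(1)$ entries of size $O(1)$ and $O(T)$ entries of size $O(1/T)$. We can take $\alpha=\kappa=O(1)$, which covers tied networks as well. $\square$
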